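# A Short Convergence Proof for Inertial Extragradient Methods for Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Petrot and Khonchaliew proved a weak and a strong convergence theorem for inertial extragradient methods applied to solvable split equilibrium problems in real Hilbert spaces. We give a short, self-contained proof of both theorems for their whole range of parameters. The bifunctions are pseudomonotone, Lipschitz-type continuous and weakly upper semicontinuous in the first variable. As the original convex subproblems presuppose, they are also convex in the second variable at the points used by the algorithms, and an example shows that this cannot be omitted. The proof of strong convergence needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

**Keywords:** split equilibrium problem; pseudomonotone bifunction; inertial extragradient method; minimum-norm solution

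**MSC:** 47J25; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem [1] asks for a point of

$$EP(f,C)=\{x\in C: f(x,q)\ge0\ \text{ for all } q\in C\}.$$

For pseudomonotone, Lipschitz-type continuous $f$, Tran et al. [2] approximated such a point by repeating the extragradient step

$$\begin{cases} y=\arg\min\{\lambda f(w,q)+\frac12\|q-w\|^2:q\in C\},\\ z=\arg\min\{\lambda f(y,q)+\frac12\|q-w\|^2:q\in C\},\end{cases}\tag{1}$$

which we abbreviate to $z=E^{f,C}_\lambda(w)$. Vinh and Muu [3] added inertia to this step and obtained a weakly and a strongly convergent method.

The split equilibrium problem [4,5] couples two equilibrium problems, in Hilbert spaces $H_1$ and $H_2$, through a bounded linear operator $A:H_1\to H_2$. Its solution set is

$$\Omega=\{x\in EP(f,C): Ax\in EP(g,Q)\}.$$

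Dinh et al. [6] treated pseudomonotone $f$ and monotone $g$. Kim and Dinh [7] allowed both to be pseudomonotone by using the step

$$z_k=E^{f,C}_{\lambda_k}(w_k),\qquad v_k=E^{g,Q}_{\mu_k}(Az_k),\qquad t_k=P_C\big(z_k+\eta A^*(v_k-Az_k)\big)\tag{2}$$

with $w_k=x_k$ and $x_{k+1}=t_k$. Here $P_C$ is the metric projection and $A^*$ is the adjoint of $A$.

In 2021, Suantai et al. [8] took $w_k=x_k+\theta_k(x_k-x_{k-1})$ in (2). Under conditions recalled below, they showed that the update $x_{k+1}=t_k$ converges weakly to a point of $\Omega$, and that a Mann-type update converges strongly to its minimum-norm element. Their proof of the second result bounds the iterates and then treats two cases with the help of Maingé's lemma [9].

The usual way to shorten such a proof is to quote a lemma of Saejung and Yotkaew [10], which contains the case analysis; see [11] for inertial extragradient methods. The shortest argument of this kind that we know is that of Khatibzadeh and Mohebbi [12, Theorem 2.3] for Halpern iterations without inertia. It still needs a bound on the iterates and the lemma of [10]. To apply it to (2), one must also verify strong quasi-nonexpansiveness and demiclosedness.

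In this paper, both theorems of [8] are deduced from one property of the decrease $D_k=\|w_k-p\|^2-\|t_k-p\|^2$, where $p\in\Omega$. For strong convergence we combine two known devices: comparing norms with that of the minimum-norm solution, as in [12], and keeping the decrease inside the error term of the recursion (cf. López et al. [13]). If the resulting error term stays above a positive constant along a subsequence, then that subsequence is automatically bounded and yields a solution of less than minimal norm. This observation replaces both the boundedness step and the case analysis.

Section 2 lists the assumptions and analyzes the step (1). Section 3 proves the two theorems. Section 4 gives an example concerning the convexity assumption and is not needed for the proofs.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The following conditions are imposed on $f$ and $C$.

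**Assumption 1.** If $q\in C$, $\{y_k\}\subset C$ and $y_k\rightharpoonup x$, then $\limsup_k f(y_k,q)\le f(x,q)$.

**Assumption 2.** Whenever the step (1) is performed, the functions $f(w,\cdot)$ and $f(y,\cdot)$ in it are convex on $C$, and the two minima are attained.

**Assumption 3.** $f$ is pseudomonotone on $C$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Assumption 4.** $f$ is Lipschitz-type continuous with constants $c_1,c_2>0$:
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\qquad(x,y,z\in H).$$

**Remark 1.** Assumptions 3 and 4 are taken from [8]. Assumption 1 is a familiar weakening (see, e.g., [14]) of the joint weak continuity required there. The list of assumptions in [8] mentions convexity of $f(x,\cdot)$ only for $x\in C$. However, its algorithms specify strongly convex subproblems, and its proofs use their convex optimality conditions at $w_k$ and $Az_k$, which may lie outside $C$ and $Q$. Assumption 2 makes this requirement explicit. Without it both theorems fail, as Section 4 shows.

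Besides basic facts on weak convergence and the nonexpansiveness of $P_C$, we use only the identity

$$\|(1-s)a+sb\|^2=(1-s)\|a\|^2+s\|b\|^2-s(1-s)\|a-b\|^2\qquad(s\in\mathbb R).\tag{3}$$

It has the following standard consequence. If $h$ is convex on $C$ and $y$ minimizes $F=h+\|\cdot-w\|^2$ over $C$, then

$$F(y)+\|q-y\|^2\le F(q)\qquad(q\in C).\tag{4}$$

Indeed, for $0<s<1$ we have $F(y)\le F((1-s)y+sq)\le(1-s)F(y)+sF(q)-s(1-s)\|q-y\|^2$. Subtract $F(y)$, divide by $s$ and let $s\downarrow0$.

The next lemma rests on the classical extragradient estimate [2,15]. We leave its test point free, so that one inequality gives both assertions.

**Lemma 1.** *Let $f$ satisfy Assumptions 1–4, and let $0<\inf\lambda_k\le\sup\lambda_k<1/(2\max\{c_1,c_2\})$. For $p\in EP(f,C)$ and $\{w_k\}\subset H$, put*
$$z_k=E^{f,C}_{\lambda_k}(w_k),\qquad \Delta_k=\|w_k-p\|^2-\|z_k-p\|^2.$$
*Then $\Delta_k\ge0$. If $\Delta_k\to0$ and $w_k\rightharpoonup x$ along a subsequence, then $z_k\rightharpoonup x$ along it, and $x\in EP(f,C)$.*

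**Proof.** Let $y_k$ be the intermediate point in (1), and let $q\in C$. By (4),

$$\begin{aligned}2\lambda_kf(w_k,y_k)+\|y_k-w_k\|^2+\|z_k-y_k\|^2&\le2\lambda_kf(w_k,z_k)+\|z_k-w_k\|^2,\\ 2\lambda_kf(y_k,z_k)+\|z_k-w_k\|^2+\|q-z_k\|^2&\le2\lambda_kf(y_k,q)+\|q-w_k\|^2.\end{aligned}$$

Add these and apply Assumption 4. With $\kappa=1-2\max\{c_1,c_2\}\sup\lambda_k>0$, we get

$$\kappa\big(\|w_k-y_k\|^2+\|y_k-z_k\|^2\big)\le\|w_k-q\|^2-\|z_k-q\|^2+2\lambda_kf(y_k,q).\tag{5}$$

Take $q=p$. Pseudomonotonicity gives $f(y_k,p)\le0$, so the left side of (5) is at most $\Delta_k$. Hence $\Delta_k\ge0$. Along the given subsequence, $w_k-y_k\to0$ and $w_k-z_k\to0$, so $y_k$ and $z_k$ converge weakly to $x$, and $x\in C$.

Now take any $q\in C$. Along the subsequence, $\|w_k-q\|^2-\|z_k-q\|^2\to0$, because weakly convergent sequences are bounded. Since $\inf\lambda_k>0$, (5) and Assumption 1 give $f(x,q)\ge\limsup f(y_k,q)\ge0$. $\square$

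## 3. Main Results

Throughout this section, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex. The pairs $(f,C)$ and $(g,Q)$ satisfy Assumptions 1–4 with constants $c_1,c_2$ and $d_1,d_2$, respectively. We assume that $\eta>0$, $\eta\|A\|^2\le1$, and

$$0<\inf\lambda_k\le\sup\lambda_k<\frac1{2\max\{c_1,c_2\}},\qquad 0<\inf\mu_k\le\sup\mu_k<\frac1{2\max\{d_1,d_2\}}.$$

The usual expansion for split problems (cf. [4,6,8]) carries Lemma 1 over to the step (2).

**Lemma 2.** *Let $p\in\Omega$ and $\{w_k\}\subset H_1$. Define $t_k$ by (2), and put*
$$D_k=\|w_k-p\|^2-\|t_k-p\|^2.$$
*Then $D_k\ge0$. If $D_k\to0$ and $w_k\rightharpoonup x$ along a subsequence, then $x\in\Omega$.*

**Proof.** Since $P_C$ is nonexpansive and $\eta\|A\|^2\le1$,

$$\begin{aligned}\|t_k-p\|^2&\le\|z_k-p\|^2+2\eta\langle Az_k-Ap,v_k-Az_k\rangle+\eta\|v_k-Az_k\|^2\\&=\|z_k-p\|^2+\eta\big(\|v_k-Ap\|^2-\|Az_k-Ap\|^2\big).\end{aligned}$$

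Therefore

$$D_k\ge\big[\|w_k-p\|^2-\|z_k-p\|^2\big]+\eta\big[\|Az_k-Ap\|^2-\|v_k-Ap\|^2\big].$$

Both brackets are nonnegative by Lemma 1. Thus $D_k\ge0$, and both brackets tend to zero along the given subsequence. Lemma 1 for $f$ gives $x\in EP(f,C)$ and $z_k\rightharpoonup x$. Then $Az_k\rightharpoonup Ax$, and Lemma 1 for $g$ gives $Ax\in EP(g,Q)$. $\square$

### 3.1. Inertial Extragradient Method

> **Algorithm 1** (IEM [8]).
>
> **Initialization.** Take $x_0,x_1\in C$, $\alpha\in[0,1)$ and $\{\epsilon_k\}\subset[0,\infty)$. For $k=1,2,\dots$, perform the following steps.
>
> **Step 1.** Choose $\theta_k\in[0,\alpha]$ with $\theta_k\|x_k-x_{k-1}\|\le\epsilon_k$, and set $w_k=x_k+\theta_k(x_k-x_{k-1})$.
>
> **Step 2.** Compute $t_k$ from (2).
>
> **Step 3.** Set $x_{k+1}=t_k$.

All that we use about Step 1 is

$$\|w_k-x_k\|\le\epsilon_k.\tag{6}$$

**Theorem 1.** *Under the assumptions of this section, let $\Omega\ne\emptyset$ and $\sum\epsilon_k<\infty$. Then the sequence $\{x_k\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

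**Proof.** For each $p\in\Omega$, Lemma 2 and (6) give

$$\|x_{k+1}-p\|\le\|w_k-p\|\le\|x_k-p\|+\epsilon_k.$$

Hence $\|x_k-p\|+\sum_{j\ge k}\epsilon_j$ is nonincreasing, so $\|x_k-p\|$ converges, and $\|w_k-p\|$ has the same limit. Thus $\{x_k\}$ is bounded and $D_k\to0$. By (6) and Lemma 2, every weak subsequential limit of $\{x_k\}$ lies in $\Omega$.

We finish with Opial's argument [16]. If $p$ and $p'$ are two such limits, then

$$2\langle x_k,p-p'\rangle=\|x_k-p'\|^2-\|x_k-p\|^2+\|p\|^2-\|p'\|^2$$

converges. So $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. $\square$

### 3.2. Mann-Type Inertial Extragradient Method

> **Algorithm 2** (MIEM [8]).
>
> Take also $\{\beta_k\},\{\gamma_k\}\subset(0,1)$, and replace Step 3 of Algorithm 1 by
> $$x_{k+1}=(1-\beta_k-\gamma_k)w_k+\beta_kt_k.$$

**Theorem 2.** *Under the assumptions of this section, let $\Omega\neq\emptyset$ and*

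$$0<\inf\beta_k\le\sup\beta_k<1,\qquad\gamma_k\to0,\qquad\sum\gamma_k=\infty,\qquad\epsilon_k/\gamma_k\to0.$$

*Then the sequence $\{x_k\}$ of Algorithm 2 converges strongly to the unique minimum-norm element of $\Omega$.*

**Proof.** By Assumption 1, $\Omega$ is weakly sequentially closed, so it has an element $p$ of least norm. We show that $x_k\to p$, which also proves that $p$ is unique.

Put $\tau_k=\gamma_k/(1-\beta_k)$. Then $\tau_k\to0$ and $x_{k+1}=(1-\beta_k)(1-\tau_k)w_k+\beta_kt_k$. Two applications of (3) give

$$\begin{aligned}\|x_{k+1}-p\|^2&\le(1-\beta_k)\|(1-\tau_k)(w_k-p)+\tau_k(-p)\|^2+\beta_k\|t_k-p\|^2\\&=(1-\gamma_k)\|w_k-p\|^2+\gamma_ks_k,\end{aligned}\tag{7}$$

where

$$s_k=\|p\|^2-(1-\tau_k)\|w_k\|^2-\frac{\beta_k}{\gamma_k}D_k.$$

We claim that $\limsup s_k\le0$. Otherwise, for some $\rho>0$,

$$(1-\tau_k)\|w_k\|^2+\frac{\beta_k}{\gamma_k}D_k\le\|p\|^2-\rho$$

along a subsequence. Since $D_k\ge0$, $\tau_k\to0$ and $\beta_k/\gamma_k\to\infty$, along this subsequence $w_k$ is bounded and $D_k\to0$. Pass to a further subsequence with $w_k\rightharpoonup x$. Lemma 2 gives $x\in\Omega$, while weak lower semicontinuity of the norm gives $\|x\|^2\le\|p\|^2-\rho$. This contradicts the choice of $p$ and proves the claim.

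By (6) and the inequality $2ab\le\frac{\gamma_k}2a^2+\frac2{\gamma_k}b^2$,

$$(1-\gamma_k)\|w_k-p\|^2\le\Big(1-\frac{\gamma_k}2\Big)\|x_k-p\|^2+\frac{2\epsilon_k^2}{\gamma_k}.\tag{8}$$

Fix $\delta>0$. For all large $k$ we have $s_k+2(\epsilon_k/\gamma_k)^2\le\delta/2$, so (7) and (8) yield

$$\|x_{k+1}-p\|^2-\delta\le\Big(1-\frac{\gamma_k}2\Big)\big(\|x_k-p\|^2-\delta\big).$$

Since $\sum\gamma_k=\infty$, the products of the factors $1-\gamma_k/2$ tend to zero. Iterating gives $\limsup\|x_k-p\|^2\le\delta$, and $\delta>0$ was arbitrary. $\square$

**Remark 2.** Theorems 1 and 2 cover all parameters allowed in Theorems 1 and 2 of [8]. In particular, the condition $\inf\beta_k(1-\beta_k-\gamma_k)>0$ imposed there keeps $\beta_k(1-\beta_k)$ away from zero, and so implies our condition on $\beta_k$. In addition, the endpoint $\eta\|A\|^2=1$ is admitted, and Theorem 2 does not need $\sum\epsilon_k<\infty$. The closing iteration in its proof is the elementary argument behind Xu's lemma [17].

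## 4. A Numerical Example

The following exact computation supports Remark 1. It is not enough for $g(a,\cdot)$ to be convex when $a\in Q$, even if every subproblem encountered has a unique minimizer.

**Example 1.** Let $H_1=C=\mathbb R$, $f=0$, $H_2=\mathbb R^2$, $Q=\mathbb R\times\{0\}$ and $Ax=(10x,3x)$. Put

$$g(a,b)=a_1(b_1-a_1)+\tfrac14a_2^2\,\varphi(b_1),\qquad \varphi(s)=\begin{cases}2,&s=-1,\\3,&s\ne-1.\end{cases}$$

For $a\in Q$ we have $g(a,b)=a_1(b_1-a_1)$, which is affine in $b$. On $Q\times Q$ the bifunction is continuous and pseudomonotone, and it vanishes on the diagonal. Also, $\Omega=\{0\}$. For all $a,b,e\in\mathbb R^2$,

$$g(a,e)-g(a,b)-g(b,e)\le(a_1-b_1)(e_1-b_1)+\tfrac14(a_2^2-2b_2^2)\le\tfrac12\|a-b\|^2+\tfrac12\|b-e\|^2,$$

so Assumption 4 holds with $d_1=d_2=\frac12$.

Take $\theta_k=\epsilon_k=0$, $\mu_k=0.9$, $\eta=1/180$ and $x_0=x_1=1$. Suppose that $x_k=x\in[0.99,1]$. Then $z_k=x$, and up to an additive constant the first subproblem for $g$ has the value

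$$\tfrac12(s-x)^2+\tfrac{81}{40}x^2\varphi(s)$$

at $(s,0)$. Its unique minimizer is $s=-1$, because $\frac12(1+x)^2<\frac{81}{40}x^2$. It follows that $v_k=(10x+0.9,\,0)$ and $t_k=x+(1-x)/20$.

Algorithm 1 therefore stays at $1$. Algorithm 2, with $\beta_k=\frac12$ and $\gamma_k=1/(k+4000)$, satisfies

$$1-x_{k+1}=\tfrac{39}{40}(1-x_k)+\gamma_kx_k,$$

and by induction stays in $[0.99,1]$. Neither sequence approaches $\Omega$.

## 5. Conclusions

Under Assumptions 1–4 and the stated parameter conditions, both convergence theorems of [8] follow from Lemma 2: the decrease $D_k$ is nonnegative, and weak limits along which it vanishes are solutions. Weak convergence then follows by Opial's classical argument. Strong convergence follows from the single recursion (7), whose error term is controlled by the minimality of $\|p\|$ alone. In both proofs, inertia enters only as the perturbation (6).

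## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Tran, D.Q.; Dung, L.M.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
3. Vinh, N.T.; Muu, L.D. Inertial extragradient algorithms for solving equilibrium problems. *Acta Math. Vietnam.* **2019**, *44*, 639–663.
4. He, Z. The split equilibrium problem and its convergence algorithms. *J. Inequal. Appl.* **2012**, *2012*, 162.
5. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
6. Dinh, B.V.; Son, D.X.; Anh, T.V. Extragradient algorithms for split equilibrium problem and nonexpansive mapping. arXiv:1508.04914, **2015**.
7. Kim, D.S.; Dinh, B.V. Parallel extragradient algorithms for multiple set split equilibrium problems in Hilbert spaces. *Numer. Algorithms* **2018**, *77*, 741–761.
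8. Suantai, S.; Petrot, N.; Khonchaliew, M. Inertial extragradient methods for solving split equilibrium problems. *Mathematics* **2021**, *9*, 1884.
9. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
10. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
11. Tan, B.; Liu, L.; Qin, X. Strong convergence of inertial extragradient algorithms for solving variational inequalities and fixed point problems. arXiv:2007.02746, **2020**.
12. Khatibzadeh, H.; Mohebbi, V. On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979, **2016**.
13. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.-K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
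14. Fan, J.; Tan, B.; Li, S. An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds. arXiv:2005.10444, **2020**.
15. Anh, P.N. A hybrid extragradient method extended to fixed point problems and equilibrium problems. *Optimization* **2013**, *62*, 271–283.
16. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
17. Xu, H.-K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
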